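\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dH}{{\rm d}H}
\newcommand{\frkc}{\mathfrak{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wto}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the limit theorems for functional delta residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Telschow, Davenport and Schwartzman showed that functional delta residuals recover the limiting covariance of a transformed functional estimator and that, for moment-based statistics, their multiplier bootstrap recovers the limiting law. We give a short, self-contained proof of these results under the original assumptions. The general theorem follows from two exact identities. The functional central limit theorem for moments and the bootstrap theorem both follow from one bound on the modulus of continuity, which is proved by a Taylor expansion and an inequality of the form $M\le M/2+C$. No symmetrization, entropy integral, or previously known functional or multiplier central limit theorem is used. The bootstrap theorem is obtained almost surely rather than in probability.
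\end{abstract}

\section{Introduction}

Simultaneous inference for functional data takes place in the space $C(S)$ of continuous functions on a compact set $S\subset\R^D$; see \citet{Degras2011} and \citet{Dette2020}. A confidence band requires a functional central limit theorem (fCLT) for the estimator and a way to simulate the Gaussian limit. For the mean, one can simulate by attaching random multipliers to the residuals. For a non-linear parameter such as Cohen's $d$, the ordinary residuals have the wrong covariance.

\citet{TDS}, hereafter TDS, correct the covariance by applying the estimated derivative of the transformation to each residual. Their main result, Theorem~1, says that these \emph{functional delta residuals} have the right limiting covariance, provided that an fCLT and suitable untransformed residuals are available. Most of their work goes into supplying these inputs for sample moments (Theorem~2 and Proposition~1) and into the multiplier bootstrap (Theorem~3). They rely on the delta method for Hadamard differentiable maps \citep{Kosorok2008}, the fCLT of \citet{Jain1975}, the uniform laws of large numbers in \citet{Davidson1994}, and the bootstrap theorems of \citet{Chang2009}, which are related to those of \citet{Kosorok2003}.

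We prove all four statements, with the same numbering and no additional assumptions, using none of these tools. For Theorem~\ref{thm:delta} the gain is modest, since its original proof is already brief: we show that the classical finite-dimensional argument for the delta method works unchanged in $C(S)$, so that Hadamard differentiability is not needed. The substantial simplification is Lemma~\ref{lem:modulus}, which bounds the expected modulus of continuity of a sum of independent H\"older processes. It needs only second moments and allows different distributions. It therefore applies both to the sample moments and, with the data held fixed, to the bootstrap.

The closest earlier work is that of \citet{Zinn1977}, who derived the Jain--Marcus theorem from a type~2 inequality for Lipschitz functions. Lemma~\ref{lem:modulus} is an inequality of that kind, and what we offer is its short proof, assembled from known devices. Expanding a smooth substitute for the maximum, one summand at a time, is the method behind Nemirovski's inequality \citep{Duembgen2010}. The log-sum-exp function is used in this way by \citet{Chatterjee2005} and, for martingales, by \citet{Nishiyama2022}. Passing to a single net is the one-step discretization of \citet[Chapter~5]{Wainwright2019}. Absorbing a small multiple of the unknown is a standard device in analysis, applied to chaining functionals by \citet{vanHandel2018}.

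Section~\ref{sec:general} treats general estimators. Section~\ref{sec:moments} contains the lemma and its consequences for moment-based statistics. Section~\ref{sec:discussion} compares the argument with the other available proofs.

\section{Delta Residuals for General Estimators}\label{sec:general}

Let $S\subset\R^D$ be compact and non-empty. We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_\infty$ for the maximum norm, and $\wto$ for weak convergence. A process in $C(S,\R^P)$ is a Borel random element of that space. The modulus of continuity of $f$ is
\[
w(f,\delta)=\max\big\{|f(s)-f(t)| : s,t\in S,\ |s-t|\le\delta\big\}.
\]
Besides the strong law of large numbers, the central limit theorem and L\'evy's continuity theorem, all in finite dimensions, we use three textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Continuous mapping and Slutsky.} In separable metric spaces, if $U_N\wto U$, if $V_N$ tends to a constant $v$ in probability, and if $F$ is continuous, then $F(U_N,V_N)\wto F(U,v)$. Weak convergence to a constant is equivalent to convergence in probability \citep[Sections~2--3]{Billingsley1999}.
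\item[(F2)] \emph{Arzel\`a--Ascoli and Prokhorov.} Suppose that the finite-dimensional distributions of processes $Z_N$ in $C(S,\R^P)$ converge weakly, and that $\sup_N\E[w(Z_N,\delta)]\to0$ as $\delta\downarrow0$. Then $Z_N$ converges weakly to a process in $C(S,\R^P)$, whose law is determined by the limiting finite-dimensional distributions \citep[Chapter~16]{Kallenberg2002}.
\item[(F3)] \emph{Bounded Lipschitz metric.} Let $\cB$ be the set of $1$-Lipschitz maps $h:C(S)\to[-1,1]$. If $Z_N\wto Z$ in $C(S)$, then $\sup_{h\in\cB}|\E[h(Z_N)]-\E[h(Z)]|\to0$ \citep[Theorem~11.3.3]{Dudley2002}.
\end{enumerate}

The case $H(x)=x^2$ shows the idea of the first proof. Here
\[
\sqrt N(\hat\theta_N^2-\theta^2)=(\hat\theta_N+\theta)\cdot\sqrt N(\hat\theta_N-\theta),
\]
so (F1) applies and there is no remainder to estimate. Every $C^1$ map factors in this way.

\begin{theorem}\label{thm:delta}
Let $\hat\theta_N$ be processes in $C(S,\R^P)$ and let $\theta\in C(S,\R^P)$. Suppose that $G_N=\sqrt N(\hat\theta_N-\theta)\wto G$, where $G$ is centered Gaussian with covariance function $\frkc$. For $H\in C^1(\R^P,\R^{P'})$, with derivative $\dH_x$ at $x$, put
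\[
\tilde G=\dH_\theta\, G,\qquad \tilde\frkc(s,t)=\dH_{\theta(s)}\,\frkc(s,t)\,\dH_{\theta(t)}^T .
\]
\begin{enumerate}
\item[(a)] The process $\tilde G$ is centered Gaussian with covariance $\tilde\frkc$, and $\sqrt N\big(H(\hat\theta_N)-H(\theta)\big)\wto\tilde G$.
\item[(b)] Let $R_{N,n}$, $1\le n\le N$, be processes in $C(S,\R^P)$ with $\sum_nR_{N,n}=0$. Define the delta residuals $\tilde R_{N,n}=\dH_{\hat\theta_N}R_{N,n}$ and
\[
\frkc_N(s,t)=\frac1N\sum_{n=1}^NR_{N,n}(s)R_{N,n}(t)^T,\qquad
\tilde\frkc_N(s,t)=\frac1N\sum_{n=1}^N\tilde R_{N,n}(s)\tilde R_{N,n}(t)^T .
\]
Then $\sum_n\tilde R_{N,n}=0$. If $\|\frkc_N-\frkc\|_\infty\to0$ in probability, then $\|\tilde\frkc_N-\tilde\frkc\|_\infty\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $A(x,y)=\int_0^1\dH_{x+u(y-x)}\,{\rm d}u$ is continuous in $(x,y)$ and satisfies $H(y)-H(x)=A(x,y)(y-x)$ and $A(x,x)=\dH_x$. Hence
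\begin{align}
\sqrt N\big(H(\hat\theta_N)-H(\theta)\big)&=A(\theta,\hat\theta_N)\,G_N,\label{eq:id1}\\
\tilde\frkc_N(s,t)&=\dH_{\hat\theta_N(s)}\,\frkc_N(s,t)\,\dH_{\hat\theta_N(t)}^T.\label{eq:id2}
\end{align}
Continuous maps between Euclidean spaces are uniformly continuous on bounded sets. The right-hand sides are therefore continuous, in the maximum norm, as functions of $(G_N,\hat\theta_N)$ and of $(\frkc_N,\hat\theta_N)$. Since $\hat\theta_N=\theta+G_N/\sqrt N\to\theta$ in probability, (F1) gives both limits. The statements about the law of $\tilde G$ and about $\sum_n\tilde R_{N,n}$ hold by linearity.
\end{proof}

\begin{remark}
For Cohen's $d$, skewness and kurtosis of a process with positive variance, $H$ is $C^1$ only on an open set containing $\theta(S)$. Multiply it by a smooth function that has compact support in this set and equals one near $\theta(S)$. This changes nothing once $\|\hat\theta_N-\theta\|_\infty$ is small, so the limit statements of this paper cover such $H$ too.
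\end{remark}

\section{Moment-based Statistics}\label{sec:moments}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ processes in $C(S)$ and fix integers $1\le r_1<\dots<r_K$. From now on,
\[
Y_n=\big(X_n^{r_1},\ldots,X_n^{r_K}\big)^T,\qquad
\theta=\E[Y_1],\qquad
\hat\theta_N=\frac1N\sum_{n=1}^NY_n,\qquad
R_{N,n}=Y_n-\hat\theta_N ,
\]
and $\frkc(s,t)=\E[Y_1(s)Y_1(t)^T]-\theta(s)\theta(t)^T$. We fix $H\in C^1(\R^K,\R)$ and keep the rest of the notation of Theorem~\ref{thm:delta}.

\subsection{The Functional Central Limit Theorem}

\begin{definition}
For $\alpha\in(0,1]$, the H\"older norm of a continuous function $f$ on $S$ is
\[
\|f\|_\alpha=\|f\|_\infty+\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|^\alpha}\in[0,\infty],
\]
where an empty supremum is zero. It is lower semicontinuous in $f$, hence measurable.
\end{definition}

Our standing assumption is that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:assume}
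\E\big[\|X\|_\alpha^{2r_K}\big]<\infty .
\end{equation}
TDS assume that $|X(s)-X(t)|\le L|s-t|^\alpha$ almost surely, where $L$ and one value $X(s_0)$ have finite moments of order $2r_K$. This implies \eqref{eq:assume}, because $\|X\|_\alpha\le|X(s_0)|+(1+{\rm diam}(S)^\alpha)L$.

\begin{lemma}\label{lem:modulus}
Let $\xi_1,\ldots,\xi_N$ be independent centered processes in $C(S,\R^K)$ with $v=\sum_n\E[\|\xi_n\|_\alpha^2]<\infty$. Then $Z=\sum_n\xi_n$ satisfies
\[
\E[w(Z,\delta)]\le C(1+v)\,\delta^{\alpha/2},\qquad 0<\delta\le1,
\]
where $C$ depends only on $S$, $\alpha$ and $K$.
\end{lemma}

\begin{proof}
By summing over coordinates we may assume $K=1$. Put $W(\delta)=\E[w(Z,\delta)]$ and define $\epsilon\in(0,1)$ by $\epsilon^{\alpha/2}=1/4$.

\emph{Discretization.} Fix $\delta\in(0,1]$. Partition $\R^D$ into a grid of cubes of diameter $\epsilon\delta$, and choose a point of $S$ in each cube that meets $S$. This gives a set $T$ of at most $(c/\delta)^D$ points, with $c=c(S,\alpha)$. Let $J$ be the set of ordered pairs $j=(s,t)\in T^2$ with $|s-t|\le3\delta$, and put
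\[
\Delta_jf=\frac{f(s)-f(t)}{(3\delta)^\alpha},\qquad\text{so that}\qquad|\Delta_jf|\le\|f\|_\alpha .
\]
If two points of $S$ are within $\delta$ of each other, the chosen points of their cubes form a pair in $J$, in either order. Thus
\begin{equation}\label{eq:net}
W(\delta)\le2W(\epsilon\delta)+(3\delta)^\alpha\,\E\Big[\max_{j\in J}\Delta_jZ\Big].
\end{equation}

\emph{Taylor expansion.} Let $\Phi(f)=\log\sum_{j\in J}e^{\Delta_jf}$, and let $p_j(f)=e^{\Delta_jf-\Phi(f)}$ be the associated probability weights on $J$. The first and second derivatives of $u\mapsto\Phi(f+uh)$ are the mean and the variance of $j\mapsto\Delta_jh$ under the weights $p_j(f+uh)$. The variance is at most $\|h\|_\alpha^2$, so
\[
\Phi(f+h)\le\Phi(f)+\sum_{j\in J}p_j(f)\,\Delta_jh+\tfrac12\|h\|_\alpha^2 .
\]
Take $f=\xi_1+\dots+\xi_{n-1}$ and $h=\xi_n$. All terms are integrable, and the middle term has mean zero by independence. Taking expectations and summing over $n$ gives
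\begin{equation}\label{eq:max}
\E\Big[\max_{j\in J}\Delta_jZ\Big]\le\E[\Phi(Z)]\le\Phi(0)+\frac v2\le2D\log\frac c\delta+\frac v2 .
\end{equation}

\emph{Absorption.} The number $M=\sup_{0<\delta\le1}\delta^{-\alpha/2}W(\delta)$ is finite, since it is at most $\sum_n\E[\|\xi_n\|_\alpha]$. Insert \eqref{eq:max} into \eqref{eq:net}, divide by $\delta^{\alpha/2}$ and take the supremum over $\delta$. As $2\epsilon^{\alpha/2}=1/2$ and $\delta^{\alpha/2}\log(c/\delta)$ is bounded on $(0,1]$, we obtain
\[
M\le\tfrac12M+C_0(1+v)
\]
with $C_0=C_0(S,\alpha)$. Hence $M\le2C_0(1+v)$.
\end{proof}

\begin{theorem}\label{thm:fclt}
Under \eqref{eq:assume}, there is a centered Gaussian process $G$ in $C(S,\R^K)$ with covariance $\frkc$ such that $\sqrt N(\hat\theta_N-\theta)\wto G$.
\end{theorem}

\begin{proof}
For real-valued $f$ and $h$, the identity
\[
f(s)h(s)-f(t)h(t)=f(s)\big(h(s)-h(t)\big)+h(t)\big(f(s)-f(t)\big)
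\]
gives $\|fh\|_\alpha\le\|f\|_\alpha\|h\|_\alpha$. Hence $\|Y_1\|_\alpha\le\sum_k\|X_1\|_\alpha^{r_k}$, and so
\begin{equation}\label{eq:Y}
\E\big[\|Y_1\|_\alpha^2\big]<\infty .
\end{equation}
Since $\|\theta\|_\alpha\le\E[\|Y_1\|_\alpha]$, Lemma~\ref{lem:modulus} applies to $\xi_n=(Y_n-\theta)/\sqrt N$ with $v\le4\E[\|Y_1\|_\alpha^2]$ for every $N$. The finite-dimensional distributions have the required Gaussian limits by the multivariate central limit theorem. Now apply (F2).
\end{proof}

\subsection{Covariance of the Delta Residuals}

Everything we need to know about the observed sample comes from the scalar strong law.

\begin{proposition}\label{prop:sample}
Under \eqref{eq:assume}, there is an event $\Omega_0$ of probability one on which
\begin{enumerate}
\item[(a)] $\sup_NN^{-1}\sum_{n=1}^N\|R_{N,n}\|_\alpha^2<\infty$ and $N^{-1/2}\max_{n\le N}\|R_{N,n}\|_\alpha\to0$;
\item[(b)] $\|\hat\theta_N-\theta\|_\infty\to0$ and $\|\frkc_N-\frkc\|_\infty\to0$.
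\end{enumerate}
\end{proposition}

\begin{proof}
Let $S_0\subset S$ be countable and dense. Let $\Omega_0$ be the event on which the averages of $\|Y_n\|_\alpha^2$, $Y_n(s)$ and $Y_n(s)Y_n(t)^T$ converge to their expectations for all $s,t\in S_0$. It has probability one by \eqref{eq:Y}. We work on $\Omega_0$ and write $m_N=N^{-1}\sum_{n\le N}\|Y_n\|_\alpha^2$, a convergent sequence.

\emph{Proof of (a).} We have $\|\hat\theta_N\|_\alpha^2\le m_N$, and therefore $N^{-1}\sum_n\|R_{N,n}\|_\alpha^2\le4m_N$. Also $\|Y_N\|_\alpha^2/N=m_N-(1-1/N)m_{N-1}\to0$, which implies
\[
\max_{n\le N}\|R_{N,n}\|_\alpha\le2\max_{n\le N}\|Y_n\|_\alpha=o(\sqrt N).
\]

\emph{Proof of (b).} The functions $\hat\theta_N$ and
\[
\frkc_N(s,t)=\frac1N\sum_{n=1}^NY_n(s)Y_n(t)^T-\hat\theta_N(s)\hat\theta_N(t)^T
\]
converge to $\theta$ and $\frkc$ on the dense sets $S_0$ and $S_0^2$. The limits are continuous by dominated convergence. Both sequences are equicontinuous, since $\|\hat\theta_N\|_\alpha^2\le m_N$ and
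\[
|\frkc_N(s,t)-\frkc_N(s',t')|\le4m_N\big(|s-s'|^\alpha+|t-t'|^\alpha\big).
\]
As $S$ is compact, the convergence is uniform.
\end{proof}

\begin{corollary}\label{cor:moments}
Under \eqref{eq:assume}, $\sqrt N\big(H(\hat\theta_N)-H(\theta)\big)\wto\tilde G$, and $\|\tilde\frkc_N-\tilde\frkc\|_\infty\to0$ on $\Omega_0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:delta}(a) and~\ref{thm:fclt}. The second follows from \eqref{eq:id2} and Proposition~\ref{prop:sample}(b).
\end{proof}

\subsection{The Multiplier Bootstrap}

Let $g_{N,n}$, $1\le n\le N$, be real random variables that are independent within each row and have one common law, with mean zero and variance one. They are defined on a second probability space, with probability $\Prb_g$ and expectation $\E_g$. On the product with the sample space, define
\[
\tilde G_N^g=\frac1{\sqrt N}\sum_{n=1}^Ng_{N,n}\tilde R_{N,n}.
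\]

\begin{theorem}\label{thm:boot}
Assume \eqref{eq:assume}. For every fixed outcome in $\Omega_0$, we have $\tilde G_N^g\wto\tilde G$ under $\Prb_g$. Consequently,
\begin{enumerate}
\item[(i)] $\tilde G_N^g\wto\tilde G$ under the product measure;
\item[(ii)] $\sup_{h\in\cB}\big|\E_g[h(\tilde G_N^g)]-\E[h(\tilde G)]\big|\to0$ almost surely, and hence in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an outcome in $\Omega_0$, so that $\hat\theta_N$ and the $R_{N,n}$ are deterministic. We have
\[
\tilde G_N^g=\dH_{\hat\theta_N}G_N^g,\qquad\text{where}\qquad G_N^g=\frac1{\sqrt N}\sum_{n=1}^Ng_{N,n}R_{N,n}.
\]
Since $\hat\theta_N\to\theta$ uniformly, by (F1) it suffices to show that $G_N^g\wto G$. We check the two conditions of (F2).

Lemma~\ref{lem:modulus} applies to $\xi_n=g_{N,n}R_{N,n}/\sqrt N$ with $v=N^{-1}\sum_n\|R_{N,n}\|_\alpha^2$. This is bounded in $N$ by Proposition~\ref{prop:sample}(a), so the condition on the modulus of continuity holds.

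For the finite-dimensional distributions, let $\ell(f)=\sum_{k=1}^mb_k^Tf(s_k)$ with $b_k\in\R^K$ and $s_k\in S$, and put $a_{N,n}=\ell(R_{N,n})/\sqrt N$. Proposition~\ref{prop:sample} gives $\max_n|a_{N,n}|\to0$ and
\[
\sum_{n=1}^Na_{N,n}^2=\sum_{k,l=1}^mb_k^T\frkc_N(s_k,s_l)\,b_l\longrightarrow\tau^2:={\rm Var}[\ell(G)].
\]
The characteristic function $\varphi$ of the multipliers satisfies $\log\varphi(u)=-u^2/2+o(u^2)$ as $u\to0$. Hence
\[
\E_g\big[e^{i\ell(G_N^g)}\big]=\prod_{n=1}^N\varphi(a_{N,n})\longrightarrow e^{-\tau^2/2}=\E\big[e^{i\ell(G)}\big].
\]
By L\'evy's theorem the finite-dimensional distributions converge to those of $G$. This proves the first assertion.

For bounded continuous $h$ we now have $\E_g[h(\tilde G_N^g)]\to\E[h(\tilde G)]$ on $\Omega_0$. Integrating over the sample gives (i), by Fubini's theorem and bounded convergence. Part (ii) follows from (F3). The supremum in (ii) is measurable because it is a Lipschitz function of $(\tilde R_{N,1},\ldots,\tilde R_{N,N})$.
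\end{proof}

\begin{remark}
The finite-dimensional step is the usual one for weighted sums; compare \citet[Lemma~2.9.5]{VW1996}. Combining the first assertion of Theorem~\ref{thm:boot} with (F1) also gives Corollary~3 of TDS: on $\Omega_0$, for every continuous $F:C(S)\to\R$, the bootstrap distribution function of $F(\tilde G_N^g)$ converges to that of $F(\tilde G)$ at its continuity points.
\end{remark}

\subsection{Confidence Bands}

Put $\tilde\sigma(s)=\tilde\frkc(s,s)^{1/2}$ and $\hat\sigma_N(s)=\tilde\frkc_N(s,s)^{1/2}$.

\begin{corollary}\label{cor:bands}
Assume \eqref{eq:assume} and $\tilde\sigma>0$ on $S$. Let $\Psi$ be the distribution function of $\|\tilde G/\tilde\sigma\|_\infty$, and let $q$ be a continuity point of $\Psi$. Then
\[
\Prb\Big(|H(\hat\theta_N)-H(\theta)|\le q\,\hat\sigma_N/\sqrt N\ \text{ on }S\Big)\to\Psi(q),
\]
and on $\Omega_0$ also $\Prb_g\big(|\tilde G_N^g|\le q\,\hat\sigma_N\text{ on }S\big)\to\Psi(q)$.
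\end{corollary}

\begin{proof}
The map $F(f,\sigma)=\max_s\big(|f(s)|-q\sigma(s)\big)$ is continuous. The variable $F(\tilde G,\tilde\sigma)$ has the same sign as $\|\tilde G/\tilde\sigma\|_\infty-q$, so it has no atom at zero and is non-positive with probability $\Psi(q)$. On $\Omega_0$ we have $\hat\sigma_N\to\tilde\sigma$ uniformly. Both limits now follow from (F1), Corollary~\ref{cor:moments} and Theorem~\ref{thm:boot}.
\end{proof}

\begin{remark}
These are the bands with estimated standard error that TDS simulate. Their Theorem~4 is phrased with the exact standard error of $H(\hat\theta_N)$. The same proof covers that version whenever $\sqrt N$ times the exact standard error tends uniformly to $\tilde\sigma$. Some extra condition is needed there: for $X$ standard normal, $K=1$, $r_1=2$ and $H(x)=e^{x^2}$, the estimator has infinite mean.
\end{remark}

\section{Discussion}\label{sec:discussion}

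Relative to TDS, identity \eqref{eq:id1} replaces the functional delta method, and Lemma~\ref{lem:modulus} replaces both the Jain--Marcus theorem and the theorems of Chang and Ogden. Fixing the data first removes their three-term decomposition of the bootstrap process, the separate proof of unconditional convergence, and the subsequence arguments.

The quickest proof by citation would combine the Jain--Marcus theorem with the conditional multiplier theorems in \citet[Theorems~2.9.6 and~2.9.7]{VW1996}. This moves the work into those theorems, and it does not give Theorem~\ref{thm:boot} in full. They require $\int_0^\infty\Prb_g(|g_{1,1}|>u)^{1/2}\,{\rm d}u<\infty$, which is stronger than finite variance and cannot be dropped for general Banach space valued variables \citep{Ledoux1986}.

Two standard routes do reach the full statement. Both first symmetrize the sum with random signs and condition on the summands. One then applies the entropy bound for sub-Gaussian processes, which yields the type~2 inequality of \citet{Zinn1977}. The other applies Khintchine's inequality and the Kolmogorov--Chentsov theorem. That theorem cannot be applied directly, because it asks for moments of order greater than $D/\alpha$ and only two are assumed. In Lemma~\ref{lem:modulus}, one Taylor expansion does the work of the symmetrization, the conditioning and the bound for random signs. Iterating \eqref{eq:net} would reproduce the chaining inside either cited theorem. We do not need to iterate, because a finite sum of H\"older functions is H\"older, so $M$ is known in advance to be finite.

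A different approach without chaining, including an extension of the Jain--Marcus theorem, has been announced by \citet{Nishiyama2026}. It rests on a maximal inequality with no dependence on the number of martingales, Lemma~1.7 in the version of August~5, 2026, which fails as stated. For independent random signs $\varepsilon_k$ and the martingale differences $i_k\varepsilon_k/\sqrt n$, $k\le n$, indexed by $i\in\{-1,1\}^n$, it would give $\log(1+n)\le1$. Our bound \eqref{eq:max} keeps the logarithm of the number of pairs, and the H\"older factor $\delta^\alpha$ in \eqref{eq:net} compensates for it.

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{Billingsley1999}
P.~Billingsley. \emph{Convergence of Probability Measures}, 2nd edition. Wiley, 1999.

\bibitem[Chang and Ogden(2009)]{Chang2009}
C.~Chang and R.~T. Ogden. Bootstrapping sums of independent but not identically distributed continuous processes with applications to functional data. \emph{Journal of Multivariate Analysis}, 100:1291--1303, 2009.

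\bibitem[Chatterjee(2005)]{Chatterjee2005}
S.~Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

\bibitem[Davidson(1994)]{Davidson1994}
J.~Davidson. \emph{Stochastic Limit Theory}. Oxford University Press, 1994.

\bibitem[Degras(2011)]{Degras2011}
D.~A. Degras. Simultaneous confidence bands for nonparametric regression with functional data. \emph{Statistica Sinica}, 21:1735--1765, 2011.

\bibitem[Dette et~al.(2020)]{Dette2020}
H.~Dette, K.~Kokot and A.~Aue. Functional data analysis in the Banach space of continuous functions. \emph{Annals of Statistics}, 48:1168--1192, 2020.

\bibitem[Dudley(2002)]{Dudley2002}
R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[D\"umbgen et~al.(2010)]{Duembgen2010}
L.~D\"umbgen, S.~van~de Geer, M.~Veraar and J.~A. Wellner. Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}, 117:138--160, 2010. arXiv:0807.2245.

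\bibitem[Jain and Marcus(1975)]{Jain1975}
N.~C. Jain and M.~B. Marcus. Central limit theorems for $C(S)$-valued random variables. \emph{Journal of Functional Analysis}, 19:216--231, 1975.

\bibitem[Kallenberg(2002)]{Kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.

\bibitem[Kosorok(2003)]{Kosorok2003}
M.~R. Kosorok. Bootstraps of sums of independent but not identically distributed stochastic processes. \emph{Journal of Multivariate Analysis}, 84:299--318, 2003.

\bibitem[Kosorok(2008)]{Kosorok2008}
M.~R. Kosorok. \emph{Introduction to Empirical Processes and Semiparametric Inference}. Springer, 2008.

\bibitem[Ledoux and Talagrand(1986)]{Ledoux1986}
M.~Ledoux and M.~Talagrand. Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Annals of Probability}, 14:916--921, 1986.

\bibitem[Nishiyama(2022)]{Nishiyama2022}
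Y.~Nishiyama. \emph{Martingale Methods in Statistics}. CRC Press, 2022.

\bibitem[Nishiyama(2026)]{Nishiyama2026}
Y.~Nishiyama. From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739, 2026.

\bibitem[Telschow et~al.(2022)]{TDS}
F.~J.~E. Telschow, S.~Davenport and A.~Schwartzman. Functional delta residuals and applications to simultaneous confidence bands of moment based statistics. arXiv:2005.10041, first posted May 2020, version of February 2022.

\bibitem[van~der Vaart and Wellner(1996)]{VW1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[van Handel(2018)]{vanHandel2018}
R.~van Handel. Chaining, interpolation and convexity II: The contraction principle. \emph{Annals of Probability}, 46:1764--1805, 2018. arXiv:1610.05199.

\bibitem[Wainwright(2019)]{Wainwright2019}
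M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Zinn(1977)]{Zinn1977}
J.~Zinn. A note on the central limit theorem in Banach spaces. \emph{Annals of Probability}, 5:283--286, 1977.

\end{thebibliography}

\end{document}
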